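# Structured stability radii of dissipative Hamiltonian systems under time-varying perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benner, Mehrmann, Prajapati and Sharma have characterized three structured stability radii of a dissipative Hamiltonian (DH) system $\dot x=(J-R)Qx$ under constant perturbations of $J$ and $R$. We ask whether these radii remain valid stability margins when the perturbations depend on time or on the state. The three radii behave differently. The radius for all perturbations that preserve the DH structure remains exactly valid. The radius for perturbations that preserve only the symmetries drops by at most a factor $\sqrt2$, and this factor is optimal. The radius for perturbations that decrease the damping can drop by an arbitrarily large factor, whose worst case has the order of the fourth root of the condition number of $R$. For this last class, a linear matrix inequality determines the time-varying radius within a factor $5$ if $Q=I$, whereas for general $Q$ approximation within a factor $2^n$ is NP-hard.

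**Keywords:** dissipative Hamiltonian system, structured stability radius, time-varying perturbation, quadratic stability, Riccati inequality

**Mathematics subject classification:** 93D09, 93D30, 34D20, 68Q17

**Novelty statement.**

- The worst-case loss caused by time variation is determined exactly for two of the three radii, and up to absolute constants for the third.
- The Cayley transform of a solution of a Riccati inequality is shown to be a Lyapunov function for a whole ball of DH systems. It gives an asymptotically optimal decay rate.
- For decreasing damping, a computable stability margin is derived, together with a hardness result that limits its possible accuracy for general $Q$.

## 1 Introduction

A linear *dissipative Hamiltonian (DH) system* has the form
$$\dot x=(J-R)Qx,\qquad J^*=-J,\quad R\ge0,\quad Q>0, \tag{1.1}$$
with $J,R,Q\in\mathbb C^{n,n}$. Its energy $x^*Qx$ cannot increase, but it need not tend to zero. A structured stability radius measures how far $J$ and $R$ can be moved within a given class before asymptotic stability is lost.

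Benner, Mehrmann, Prajapati and Sharma [4] characterize this distance for three classes of pairs $\Delta=(\Delta_J,\Delta_R)$:
$$
\begin{aligned}
S&=\{\Delta:\ \Delta_J^*=-\Delta_J,\ \Delta_R^*=\Delta_R\},\\
S_i&=\{\Delta\in S:\ R+\Delta_R\ge0\},\\
S_d&=\{\Delta\in S_i:\ \Delta_R\le0\}.
\end{aligned}
$$
The corresponding radii satisfy $r^S\le r^{S_i}\le r^{S_d}$, and the gaps can be large. All three refer to constant perturbations, although the same classes describe variations during operation.

**Example 1.1.** The mechanical system $M\ddot q+(D+G)\dot q+Kq=0$, with $M,K>0$, $D\ge0$ and $G^*=-G$, has the form (1.1) with
$$x=\begin{bmatrix}M\dot q\\ q\end{bmatrix},\quad J=\begin{bmatrix}-G&-I\\ I&0\end{bmatrix},\quad R=\begin{bmatrix}D&0\\0&0\end{bmatrix},\quad Q=\begin{bmatrix}M^{-1}&0\\0&K\end{bmatrix}.$$
Fluctuating gyroscopic forces, combined with dampers that intermittently lose part of their effect, give a perturbation $\Delta(t)\in S_d$.

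We therefore ask: *if $\Delta(t)$ stays in one of the three classes, and its norm stays below the corresponding radius by a fixed amount, must all solutions tend to zero?*

For unstructured complex perturbations the answer is classically yes, and there is a common quadratic Lyapunov function [9, 10]. That theorem applies only up to the unstructured radius. The work on structured radii of DH systems [1, 2, 4, 5, 12] concerns constant perturbations, and to our knowledge the question has not been considered there. Contraction of DH systems with time-varying or uncertain Hamiltonians is studied in [3, 17].

Several ideas that we use come from neighboring problems. For block-diagonal uncertainty, time variation corresponds to replacing frequency-dependent multipliers by constant ones, and worst-case signals combine several frequencies [11, 14, 16]. The destabilizing perturbations in those results are operators with memory. Ours must satisfy their constraints at every instant, and Section 4 shows that this difference matters. The formula for $r^{S_i}$ is a quantitative Hautus test, and such tests are known to imply observability of conservative systems [6, 13]. A dimension-free decay estimate in terms of the unstructured radius, for constant coefficients, is due to Wei [18]. NP-hardness of stability for general switched systems is proved in [8].

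Section 2 contains definitions and tools. Section 3 treats the classes $S_d$, $S_i$ and $S$ in turn. Section 4 discusses the computation of the time-varying radius for $S_d$. The examples in Section 5 establish the sharpness statements.

## 2 Preliminaries

Throughout, (1.1) is asymptotically stable and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\|x\|_Q^2=x^*Qx$ and, as in [4],
$$|||\Delta|||^2=\|\Delta_J\|^2+\|\Delta_R\|^2.$$
For $M>0$ with condition number $\kappa(M)$, the Kantorovich inequality states that
$$\|My\|\,\|y\|\le k(M)\,y^*My,\qquad k(M):=\frac{\kappa(M)+1}{2\sqrt{\kappa(M)}}. \tag{2.1}$$

We use the variable $y=Qx$ and put
$$E=Q^{-1},\qquad T_\omega=i\omega E-J,\qquad \tilde J=J+\Delta_J,\qquad \tilde R=R+\Delta_R.$$
The perturbed system and its energy balance are then
$$E\dot y=(\tilde J-\tilde R)y,\qquad \tfrac{d}{dt}\,y^*Ey=-2y^*\tilde Ry. \tag{2.2}$$
Finally, $f(y):=\|Ry\|^2/(y^*Ry)$, with $f(y):=0$ if $Ry=0$. Note that $\|Ry\|\le f(y)\|y\|$.

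**Definition 2.1.** For $\mathbb S\in\{S_d,S_i,S\}$, let $\mathcal B_\rho$ be the compact convex set $\{\Delta\in\mathbb S:|||\Delta|||\le\rho\}$.

1. The *stability radius* $r^{\mathbb S}$ is the infimum of all $\rho$ for which some constant $\Delta\in\mathcal B_\rho$ produces an eigenvalue on the imaginary axis.
2. The *time-varying radius* $r_t^{\mathbb S}$ is the infimum of all $\rho$ for which some measurable $\Delta:[0,\infty)\to\mathcal B_\rho$ produces a solution of (2.2) that does not tend to zero.
3. The *quadratic radius* $r_q^{\mathbb S}$ is the supremum of all $\rho$ for which there is a $P>0$ such that the derivative of $y^*Py$ along (2.2) is negative for all $y\ne0$ and $\Delta\in\mathcal B_\rho$.

Clearly $r_q^{\mathbb S}\le r_t^{\mathbb S}\le r^{\mathbb S}$. A perturbation $\Delta(t,x)$ is a function of time along each solution, so lower bounds for $r_t^{\mathbb S}$ also cover nonlinear perturbations.

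Parts (a)–(c) of the next lemma are mapping results used in [4, 12]. We include explicit minimizers, because we need them to depend measurably on the data.

**Lemma 2.2.** *Let $y,w\in\mathbb C^n$ with $\|y\|=1$.*

*(a) If $y^*w$ is real (imaginary), then the least norm of a Hermitian (skew-Hermitian) matrix mapping $y$ to $w$ is $\|w\|$.*

*(b) The least norm of a Hermitian $\Delta_R$ with $\tilde R\ge0$ and $\tilde Ry=0$ is $\|Ry\|$.*

*(c) If in (b) we also require $\Delta_R\le0$, then the least norm is $f(y)$.*

*(d) The minimum of $|||\Delta|||^2$ over $\Delta\in S$ with $(\Delta_J-\Delta_R)y=w$ is $\frac12(\|w\|^2+|y^*w|^2)$.*

*The minimizers can be chosen as Borel functions of $(y,w)$ that are unchanged when $y$ and $w$ are multiplied by a common unimodular factor.*

*Proof.* (a) In the Hermitian case let $c=\|w\|$ and $v=cy-w$, so that $v^*v=2c\,y^*v$. Take $c(I-2vv^*/v^*v)$, or $cI$ if $v=0$. Multiplication by $i$ gives the other case.

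(b) Apply this construction with $w=-Ry$. If $Ry\neq0$, then $v=(R+cI)y$, and $\tilde R=R+cI-vv^*/(y^*v)\ge0$ by the Cauchy–Schwarz inequality.

(c) The lower bound follows from $\Delta_R^2\le\|\Delta_R\|(-\Delta_R)$. It is attained by $-Ryy^*R/(y^*Ry)$, or by $0$ if $Ry=0$.

(d) Write $w=\alpha y+p$ with $p\perp y$. The components of $\Delta_Jy$ and $\Delta_Ry$ along $y$ must be $i\Im\alpha$ and $-\Re\alpha$. The best choice of the orthogonal components is $p/2$ and $-p/2$. By (a), the minimum is $|\alpha|^2+\|p\|^2/2$. ∎

For $\Delta\in S_i$, an eigenvector $y$ for the eigenvalue $i\omega$ is characterized by $\tilde Ry=0$ and $\Delta_Jy=T_\omega y$. This gives the formulas of [4, Section 3],
$$(r^{S_d})^2=\inf_{\omega\in\mathbb R,\ \|y\|=1}\big(f(y)^2+\|T_\omega y\|^2\big),\qquad (r^{S_i})^2=\inf_{\omega\in\mathbb R,\ \|y\|=1}\big(\|Ry\|^2+\|T_\omega y\|^2\big). \tag{2.3}$$

We also use the Kalman–Yakubovich–Popov lemma [19, 15], stated for the controllable system $E\dot y=Jy+u$.

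**Lemma 2.3.** *Let $F(y,u)$ be a Hermitian form with $F(y,T_\omega y)\ge0$ for all $y\in\mathbb C^n$ and $\omega\in\mathbb R$. Then there is a matrix $Z$ such that $EZ$ is Hermitian and*
$$2\Re\,(Zy)^*(Jy+u)\le F(y,u)\qquad\text{for all }y,u\in\mathbb C^n. \tag{2.4}$$

The left side of (2.4) is the derivative of $y^*EZy$ along $E\dot y=Jy+u$.

## 3 Stability radii under time-varying perturbations of $J$ and $R$

### 3.1 The time-varying radius $r_t^{S_d}$

Call a locally absolutely continuous curve $y:\mathbb R\to\mathbb C^n$ *lossless* if $y^*Ey$ is a positive constant. Its *cost* is
$$\operatorname*{ess\,sup}_{t}\Big(f(y)^2+\frac{\|u\|^2}{\|y\|^2}\Big)^{1/2},\qquad u:=E\dot y-Jy .$$

**Lemma 3.1.** *The radius $r_t^{S_d}$ is the infimum of the costs of lossless curves.*

*Proof.* A lossless curve satisfies $\Re\,y^*u=0$. Lemma 2.2 gives a measurable $\Delta(t)\in S_d$ with $\Delta_Jy=u$ and $\tilde Ry=0$, whose norm is bounded by the cost. The curve then solves (2.2).

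Conversely, let $y$ be a solution for some $\Delta(t)\in\mathcal B_\rho$ that does not tend to zero. Its energy decreases to a positive limit. Along a subsequence of $j\to\infty$, the shifts $y(\cdot+j)$ converge uniformly and the shifts $\Delta(\cdot+j)$ converge weak-\*, on every compact interval. Since $\mathcal B_\rho$ is compact and convex, the limiting perturbation takes values in it.

The limiting curve solves (2.2) on $\mathbb R$ and is lossless. Hence $\tilde Ry=0$ and $u=\Delta_Jy$ almost everywhere, and its cost is at most $\rho$ by Lemma 2.2(c). ∎

Formula (2.3) restricts this infimum to curves $e^{i\omega t}y$ with a single frequency. To handle all curves, let $\hat r$ be the supremum of those $\rho\ge0$ for which there is a $\nu\ge0$, *independent of $\omega$*, with
$$T_\omega^*T_\omega+R^2+\nu(R^2-\rho R)>\rho^2I\qquad\text{for all }\omega\in\mathbb R. \tag{3.1}$$
The choice $\nu=0$ shows that $\hat r\ge r^{S_i}>0$. The quantity $\hat r$ has a dual description in terms of two frequencies.

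**Lemma 3.2.** *We have $\rho\ge\hat r$ if and only if there are $\omega_1,\omega_2\in\mathbb R$ and vectors $y_1,y_2$, not both zero, such that, with $u_j=T_{\omega_j}y_j$,*
$$\sum_{j=1}^2\big(\|u_j\|^2+\|Ry_j\|^2\big)\le\rho^2\sum_{j=1}^2\|y_j\|^2,\qquad \sum_{j=1}^2\|Ry_j\|^2\le\rho\sum_{j=1}^2y_j^*Ry_j. \tag{3.2}$$

*Proof.* For $|\omega|\ge\omega_0:=2\|J\|\|Q\|$ we have $\|T_\omega y\|\ge\|T_0y\|$. Thus it suffices to check (3.1) for $|\omega|\le\omega_0$. By compactness and monotonicity in $\rho$, condition (3.1) is feasible exactly for $\rho\in[0,\hat r)$. It is clearly incompatible with (3.2).

Now let $\rho\ge\hat r$, and consider the compact set
$$\mathcal W=\big\{\big(\|T_\omega y\|^2+\|Ry\|^2-\rho^2,\ y^*(R^2-\rho R)y\big):\ \|y\|=1,\ |\omega|\le\omega_0\big\}.$$
Suppose that its convex hull misses the quadrant $(-\infty,0]^2$. Then some linear functional with coefficients $\nu_1,\nu_2\ge0$ is positive on $\mathcal W$. By compactness we may take $\nu_1>0$, which yields (3.1), a contradiction.

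Hence the convex hull meets the quadrant. Moving in the direction $(-1,-1)$, we find a boundary point of the hull in the quadrant. This point lies on a supporting line, so it is a convex combination of two points of $\mathcal W$. Absorbing the weights into the vectors gives (3.2). ∎

**Theorem 3.3.** *For every asymptotically stable DH system,*
$$\hat r\le r_q^{S_d}\le5\,\hat r,\qquad \hat r\le r_t^{S_d}\le5\,k(Q)\,\hat r. \tag{3.3}$$
*In particular, $\hat r\le r_t^{S_d}\le5\hat r$ if $Q=I$. The upper bound for $r_t^{S_d}$ is obtained with a constant or periodic perturbation in which $\Delta_R(t)$ has rank at most one. If $R>0$, then also*
$$r^{S_d}\le\Big(2+\frac{k(R)}{\sqrt2}\Big)^{1/2}\hat r\le2\,\kappa(R)^{1/4}\,r_t^{S_d}. \tag{3.4}$$

*Proof. Step 1: the lower bounds.* Let $\rho<\hat r$ and take $\nu$ as in (3.1). For small $\eta>0$, Lemma 2.3 applies to
$$F(y,u)=\|u\|^2+\|Ry\|^2+\nu\,y^*(R^2-\rho R)y-(\rho^2+\eta)\|y\|^2 .$$
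On the compact set of pairs $\Delta\in\mathcal B_\rho$, $\|y\|=1$, define
$$\phi=\Re\,(Zy)^*(\tilde J-\tilde R)y,\qquad \psi=y^*\tilde Ry\ge0.$$
Where $\psi=0$, we have $Ry=-\Delta_Ry$. Therefore $\|\Delta_Jy\|^2+\|Ry\|^2\le\rho^2$ and $f(y)\le\rho$, and (2.4) with $u=\Delta_Jy$ gives $2\phi\le-\eta$.

By compactness, $\phi-c\psi<0$ everywhere for all large $c$. For large $c$ the matrix $P=EZ+cE$ is also positive definite, and the derivative of $y^*Py$ is $2(\phi-c\psi)$. Thus $\hat r\le r_q^{S_d}\le r_t^{S_d}$.

*Step 2: single frequencies.* Scale $J$ and $R$ so that $\hat r=1$, and take $y_j,u_j$ from Lemma 3.2 with $\rho=1$. If some $y_j\ne0$ satisfies both $\|u_j\|\le\|y_j\|$ and $f(y_j)\le1$, then $r^{S_d}\le\sqrt2$ by (2.3), and all claims follow.

Otherwise, (3.2) shows that both vectors are nonzero and that, after renumbering,
$$\|u_1\|\le\|y_1\|,\qquad \|Ry_1\|^2>y_1^*Ry_1,\qquad \|Ry_2\|^2<y_2^*Ry_2 .$$
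Put $p=(y_2^*Ry_2/y_1^*Ry_1)^{1/2}$, $q=\|y_1\|/\|y_2\|$ and $f_1=f(y_1)$. By (3.2), $1<f_1\le1+p^2$ and $\|u_2\|^2\le(1+q^2)\|y_2\|^2$. Inserting $y_1$ and $y_2$ in (2.3) gives
$$(r^{S_d})^2\le1+f_1^2,\qquad (r^{S_d})^2\le2+q^2 . \tag{3.5}$$
If $p\le1.9$ or $q\le4.7$, then $r^{S_d}<5$, which proves (3.3).

*Step 3: two frequencies.* Let $p>1.9$ and $q>4.7$. For $|\xi|=1$, put $y=y_1+2\xi y_2$ and $u=u_1+2\xi u_2$. We bound numerators by the Cauchy–Schwarz inequality and (3.2), and denominators by the triangle inequality. This gives
$$f(y)\le\frac{5(1+p^2)}{(2p-1)^2}<3,\qquad \frac{\|u\|^2}{\|y\|^2}\le\frac{5(1+q^2)}{(q-2)^2}<16, \tag{3.6}$$
since both fractions are decreasing in the stated ranges.

To bound $r_q^{S_d}$, note that $\Re\,y^*u=2\Re\big(\xi(y_1^*u_2+u_1^*y_2)\big)$ vanishes for some pair of values $\pm\xi$. Lemma 2.2 gives two perturbations in $S_d$ of norm less than $5$ for which (2.2) has the velocities $i\omega_1y_1\pm2i\omega_2\xi y_2$ at the points $y_1\pm2\xi y_2$. For any Hermitian $P$, the two derivatives of $y^*Py$ add up to zero. Hence $r_q^{S_d}\le5$.

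To bound $r_t^{S_d}$, consider $y(t)=e^{i\omega_1t}y_1+2e^{i\omega_2t}y_2$ and $u=E\dot y-Jy$. They satisfy (3.6) for every $t$. The curve $\tilde y=y/(y^*Ey)^{1/2}$ is lossless, and
$$E\dot{\tilde y}-J\tilde y=\frac{(I-\Pi)u}{(y^*Ey)^{1/2}},\qquad \Pi v:=\frac{\Re\,y^*v}{y^*Ey}\,Ey .$$
The map $\Pi$ is a real-linear projection different from $0$ and $I$. Hence $\|I-\Pi\|=\|\Pi\|\le k(Q)$ by (2.1). The cost of $\tilde y$ is thus at most $(9+16k(Q)^2)^{1/2}\le5k(Q)$. The perturbation from Lemma 2.2 depends on $t$ only through $e^{i(\omega_2-\omega_1)t}$, and its component $\Delta_R$ has rank one.

*Step 4: proof of (3.4).* In the setting of (3.5), normalize $\|y_1\|=1$. By (3.2) and $R-R^2\le\frac14I$,
$$\|Ry_1\|^2(1-1/f_1)=y_1^*(R^2-R)y_1\le y_2^*(R-R^2)y_2\le\frac1{4q^2}.$$
By (2.1), $\|Ry_1\|\ge f_1/k(R)$. Since $2f_1(f_1-1)\ge f_1^2-1$, we obtain $(f_1^2-1)q^2\le k(R)^2/2$. Now (3.5) gives
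$$(r^{S_d})^2-2\le\min\{f_1^2-1,\ q^2\}\le k(R)/\sqrt2 .$$
The second inequality in (3.4) follows from $k(R)\le\kappa(R)^{1/2}$. ∎

Example 5.1 shows that the order $\kappa(R)^{1/4}$ is attained for every $n\ge3$.

**Remark 3.4.** There is no loss if $r^{S_d}\le\lambda_+$, where $\lambda_+$ is the smallest positive eigenvalue of $R$. Indeed, if $\hat r<\lambda_+$, then (3.2) with $\rho=\hat r$ forces $Ry_1=Ry_2=0$. One of these vectors then gives $r^{S_d}\le\hat r$ in (2.3).

### 3.2 The time-varying radius $r_t^{S_i}$

For $S_i$, time variation causes no loss, and the Lyapunov function is explicit.

**Theorem 3.5.** *For every asymptotically stable DH system,*
$$r_q^{S_i}=r_t^{S_i}=r^{S_i}.$$
*More precisely, write $r=r^{S_i}$. There is a matrix $Z$ with $EZ$ Hermitian and*
$$Z^*J-JZ+Z^*Z\le R^2-r^2I. \tag{3.7}$$
*For any such $Z$, any $0\le\rho<r$ and any $L\ge\|R\|+\rho$, put*
$$\theta=1-\frac\rho r,\qquad P=E(LI+\theta Z)(LI-\theta Z)^{-1},\qquad \gamma=\lambda_{\min}(Q)\frac{(r-\rho)^2}{L}.$$
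*Then $P>0$, and $V=y^*Py$ satisfies $\dot V\le-2\gamma V$ along (2.2) for every $\Delta\in S_i$ with $|||\Delta|||\le\rho$. For all time-varying or state-dependent perturbations of this kind,*
$$\|x(t)\|_Q\le3\exp\Big(-\lambda_{\min}(Q)\frac{(r-\rho)^2}{2\|R\|}\,t\Big)\|x(0)\|_Q . \tag{3.8}$$

*Proof.* By (2.3) and Lemma 2.3, there is a $Z$ with $EZ$ Hermitian and
$$2\Re\,(Zz)^*(Jz+u)\le\|u\|^2+\|Rz\|^2-r^2\|z\|^2\qquad\text{for all }z,u. \tag{3.9}$$
Completing the square in $u$ shows that (3.9) is equivalent to (3.7).

The matrix $Z$ is self-adjoint for the inner product defined by $E$, so its eigenvalues $\lambda$ are real. Testing (3.7) on an eigenvector gives $\lambda^2\le\|R\|^2-r^2$. In particular $r\le\|R\|$. With $\zeta=(\|R\|^2-r^2)^{1/2}<L$, it follows that $P$ is well defined and Hermitian, and
$$\frac{L-\zeta}{L+\zeta}\,E\le P\le\frac{L+\zeta}{L-\zeta}\,E. \tag{3.10}$$

Next we show that $\theta Z$ satisfies a Riccati inequality for every perturbed system. Let $\|z\|=1$, $w=\theta Zz$ and $s=(\|w\|^2+\|\tilde Rz\|^2)^{1/2}$. Insert $u=\Delta_Jz+w$ in (3.9), write $Rz=\tilde Rz-\Delta_Rz$, and multiply by $\theta$. The triangle inequality in $\mathbb C^{2n}$ gives
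$$
\begin{aligned}
2\Re\,w^*\tilde Jz+2\|w\|^2&\le\theta\big((s+\rho)^2-r^2\big)\\
&=s^2-(r-\rho)^2-(1-\theta)(s-r+\rho)^2 .
\end{aligned}
$$
Consequently, for all $z$ and $w=\theta Zz$,
$$2\Re\,w^*\tilde Jz+\|w\|^2-\|\tilde Rz\|^2\le-(r-\rho)^2\|z\|^2. \tag{3.11}$$

Given $y$, let $z=(LI-\theta Z)^{-1}y$. Then $y=Lz-w$ and $Py=E(Lz+w)$, so
$$
\begin{aligned}
\tfrac12\dot V&=\Re\,(Lz+w)^*(\tilde J-\tilde R)(Lz-w)\\
&=2L\,\Re\,w^*\tilde Jz+w^*\tilde Rw-L^2z^*\tilde Rz .
\end{aligned}
$$
Since $0\le\tilde R\le LI$, we have $w^*\tilde Rw\le L\|w\|^2$ and $Lz^*\tilde Rz\ge\|\tilde Rz\|^2$. By (3.11), $\frac12\dot V\le-L(r-\rho)^2\|z\|^2$. Moreover,
$$V=L^2z^*Ez-w^*Ew\le L^2\|z\|^2/\lambda_{\min}(Q).$$
Thus $\dot V\le-2\gamma V$, and $r_q^{S_i}\ge r$. The choice $L=2\|R\|$ is admissible, and with (3.10) it gives (3.8). ∎

**Remark 3.6.** The estimate (3.8) does not involve $n$, and it involves $J$ only through $r^{S_i}$. Taking $\rho=0$ and $L=\|R\|$ shows that every eigenvalue $\lambda$ of $(J-R)Q$ satisfies
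$$\Re\lambda\le-\lambda_{\min}(Q)\,(r^{S_i})^2/\|R\|.$$

### 3.3 The time-varying radius $r_t^{S}$

**Theorem 3.7.** *For every asymptotically stable DH system,*
$$\tfrac1{\sqrt2}\,r^S\le r_q^S\le r_t^S\le r^S,$$
*and the infimum of $r_t^S/r^S$ over all such systems is $1/\sqrt2$. If $Q=I$, then $r_q^S\ge\sqrt{7/8}\;r^S$.*

*Proof.* Write $r=r^S$ and $B_\omega=T_\omega+R$. By Lemma 2.2(d),
$$2r^2\le\|B_\omega y\|^2+|y^*B_\omega y|^2\qquad\text{for }\|y\|=1,\ \omega\in\mathbb R. \tag{3.12}$$
In particular $\|B_\omega y\|\ge r\|y\|$, so Lemma 2.3 applies to $F=\|u+Ry\|^2-r^2\|y\|^2$.

Along (2.2) we have $u+Ry=w:=(\Delta_J-\Delta_R)y$, and $\|w\|^2\le2\rho^2\|y\|^2$ for $\Delta\in\mathcal B_\rho$. Hence $y^*EZy$ has negative derivative if $2\rho^2<r^2$. Lyapunov's theorem, applied with $\Delta=0$, gives $EZ>0$. This is the classical argument for unstructured perturbations, and Example 5.3 shows that its constant cannot be improved.

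Now let $Q=I$, $\|y\|=1$ and $a=y^*Ry\ge0$. The component $p$ of $B_\omega y$ orthogonal to $y$ does not depend on $\omega$. At the frequency for which $y^*T_\omega y=0$, inequality (3.12) reads $\|p\|^2+2a^2\ge2r^2$. Therefore, for every $\omega$,
$$\|B_\omega y\|^2\ge a^2+\|p\|^2\ge\max\{a^2,\,2r^2-a^2\}\ge2r^2-ra .$$
Thus Lemma 2.3 applies to $F=\|u+Ry+\frac r2y\|^2-\frac94r^2\|y\|^2$. For $\Delta\in\mathcal B_\rho$, Lemma 2.2(d) gives
$$\|w+\tfrac r2y\|^2\le\|w\|^2+|y^*w|^2+\tfrac12r^2\le2\rho^2+\tfrac12r^2 .$$
The right side is less than $\frac94r^2$ when $\rho^2<\frac78r^2$, and we conclude as before. ∎

## 4 Computation of the radius $r_t^{S_d}$

By Lemma 2.3 and a Schur complement, (3.1) is feasible if and only if there are $\nu\ge0$ and $Z$ with $EZ=Z^*E$ such that
$$\begin{bmatrix}R^2+\nu(R^2-\rho R)-\rho^2I-Z^*J+JZ&Z^*\\ Z&I\end{bmatrix}>0 .$$
For fixed $\rho$ this is a linear matrix inequality. Hence $\hat r$ can be computed by bisection on $[0,\|R\|]$.

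The factor $k(Q)$ in (3.3) arose from keeping the energy constant at every instant. We now show that it cannot be replaced by a constant. Unless P = NP, no other efficiently computable quantity avoids this difficulty. The proof encodes paths with forbidden pairs [7] as resonances in the energy.

**Theorem 4.1.** *It is NP-hard to approximate $r_t^{S_d}$ within a factor $2^n$ for asymptotically stable DH systems with entries in $\mathbb Q+i\mathbb Q$. Moreover, $r_t^{S_d}/r_q^{S_d}$ is unbounded in some fixed dimension.*

*Proof. Construction.* Take a 3-SAT formula with $m$ clauses. Form a graph with vertices $0,\dots,3m$. Layer $0$ consists of the vertex $0$, and layer $j$ consists of the three literal occurrences in clause $j$. There is an arc $pq$ whenever $q$ lies in the layer after that of $p$. Two vertices *conflict* if their literals are complementary. The formula is satisfiable exactly when some path from layer $0$ to layer $m$ contains no conflicting pair.

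Index the coordinates of $\mathbb C^N$, $N=12m-3$, by the vertices, the arcs, and two symbols $\star,\diamond$. Write $c'$ for the part of a vector $c$ indexed by vertices and arcs. Let $\Omega$ be diagonal with entries
$$\omega_\star=\omega_\diamond=0,\qquad \omega_p=3^p,\qquad \omega_{pq}=3^q-3^p.$$
Let $0<\delta\le1/10$ be rational, and let $\varepsilon=(\delta/C)^{2m+4}$ for a sufficiently large absolute integer constant $C$. All constants in $O(\cdot)$ below are absolute and independent of $C$.

Define a Hermitian matrix $H$ by
$$c^*Hc=2\Re\Big[\sum_{p\notin\text{layer }m}\Big(\delta\,\bar c_\star c_p-\sum_{q:\ pq\text{ an arc}}\bar c_{pq}c_q\Big)+\sum_{\substack{p<q\\ \text{conflicting}}}\bar c_pc_q\Big].$$
Its entries have modulus at most one, so $G=I+H/(2N)$ satisfies $\frac12I\le G\le\frac32I$. Define $A$ by
$$(Ac)_\star=0,\qquad (Ac)_\diamond=\delta^2c_\star-c_\diamond,\qquad (Ac)_l=(i\omega_l-\varepsilon)c_l\quad\text{for all other }l.$$
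Let $R_0$ be diagonal, with entry $1$ at $\diamond$, entry $\delta$ at the vertex $0$, and zeros elsewhere. For $y=(c,d)\in\mathbb C^{n}$, $n=2N$, set
$$E=\begin{bmatrix}\varepsilon G&\varepsilon^{-1}I\\ \varepsilon^{-1}I&4\varepsilon^{-3}I\end{bmatrix},\qquad J=\frac1\varepsilon\begin{bmatrix}0&-A^*\\ A&0\end{bmatrix},\qquad R=\begin{bmatrix}R_0&0\\0&\varepsilon^{-5}I\end{bmatrix}.$$
The Schur complement $\varepsilon(G-\frac14I)$ is positive definite, so $Q=E^{-1}>0$.

If $Ry=0$ and $T_\omega y=0$, then $d=0$, $c_\diamond=0$ and $Ac=i\omega c$. These equations force $c=0$. Thus the system is asymptotically stable.

*If the formula is satisfiable, then $r_t^{S_d}\le\delta\sqrt{4m+6}$.* Choose a path without conflicts. Put $d=0$, $c_\star=1$, $c_\diamond=\delta^2$, and $c_l=\delta e^{i\omega_lt}$ on the $2m+1$ vertices and arcs of the path. Set all other coordinates to zero. Then $c^*Hc=0$, so the curve is lossless. We have
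$$u=(\varepsilon G\dot c,\ c'),\qquad \|u\|^2\le2(2m+1)\delta^2,\qquad f(y)=\frac{2\delta^4}{\delta^3+\delta^4}\le2\delta .$$
Since $\|y\|\ge1$, Lemma 3.1 gives the claim.

*If $r_t^{S_d}<1/10$, then the formula is satisfiable.* Take a lossless curve of cost at most $1/10$, normalized so that $\sup_t\|y(t)\|=1$. By continuity,
$$y^*(R^2-\tfrac1{10}R)y\le0\qquad\text{for all }t. \tag{4.1}$$
In particular $\|d\|\le\varepsilon^5$. Put $z=c+4\varepsilon^{-2}d$, so that $\|z-c\|\le4\varepsilon^3$. The second block row of $E\dot y=Jy+u$ gives
$$\dot z=Az+e,\qquad \|e\|\le\varepsilon/10+4\varepsilon^3\|A\|\le\varepsilon/9,$$
where we used $\|A\|\le27^m+2$.

The part $z'$ is damped at rate $\varepsilon$, and $z_\diamond-\delta^2z_\star$ is damped at rate $1$. Since $z$ is bounded on $\mathbb R$, variation of constants yields
$$\|z'\|\le1/9,\qquad |z_\diamond-\delta^2z_\star|\le\varepsilon . \tag{4.2}$$

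Shift time so that $\|y(0)\|\ge0.9$, and put $a=c(0)$. By (4.2), $|a_\star|\ge1/2$ and $|a_\diamond|\ge\delta^2/3$. Inequality (4.1) gives $9|a_\diamond|^2\le\delta|a_0|^2$, so $|a_0|\ge\delta^2$.

By (4.2) we also have $\dot z=i\Omega z+O(\varepsilon)$. Hence $c(t)=e^{it\Omega}a+O(\varepsilon)$ on $[0,2\pi]$. The conserved quantity $\varepsilon^{-1}y^*Ey$ equals $c^*Gc+O(\varepsilon^3)$. It follows that the trigonometric polynomial $(e^{it\Omega}a)^*H(e^{it\Omega}a)$ differs from a constant by $O(N\varepsilon)$.

Its positive frequencies, $3^p$ and $3^q-3^p$, are pairwise distinct integers. Put $\tau=(\delta/4)^{m+2}$. For large $C$, taking Fourier coefficients gives
$$\Big|\delta\bar a_\star a_p-\sum_q\bar a_{pq}a_q\Big|<\tau^2\quad(p\notin\text{layer }m),\qquad |a_pa_q|<\tau^2\quad(p,q\text{ conflicting}). \tag{4.3}$$

Suppose that $p$ lies in layer $j<m$ and $|a_p|\ge\delta^2(\delta/4)^j$. By (4.2), $\sum_q|a_{pq}|\le1$. The first inequality in (4.3) therefore gives a vertex $q$ in the next layer with
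$$|a_q|\ge\delta|a_p|/2-\tau^2\ge\delta|a_p|/4.$$
Starting at the vertex $0$, we obtain a path to layer $m$ with $|a_p|\ge\tau$ at every vertex. By the second inequality in (4.3), this path has no conflicts.

*Conclusion.* For $\delta=4^{-n}/(100m)$, the data have polynomial bit length, and the two cases are separated by a factor larger than $4^n$. This proves hardness.

For every formula and every $\delta$, the vectors $y_1=(e_\star+\delta^2e_\diamond,0)$ and $y_2=(\delta e_0,0)$, with frequencies $0$ and $1$, satisfy (3.2) with $\rho=2\delta$. Here $e_l$ are the coordinate vectors. Theorem 3.3 gives $r_q^{S_d}\le10\delta$. Fixing an unsatisfiable formula and letting $\delta\to0$ proves the last assertion. ∎

## 5 Examples

**Example 5.1 (the loss for $S_d$).** Let $0<\delta\le1/4$, $\beta=\delta^{-2}$, $Q=I$, and
$$J=i\begin{bmatrix}\beta&0&1\\0&0&1\\1&1&0\end{bmatrix},\qquad R=\operatorname{diag}(\delta^4,\delta,1).$$
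For $n>3$, append a zero block to $J$ and an identity block to $R$. We show that
$$r^{S_i}\le2\delta^2,\qquad \frac\delta{10}\le r_t^{S_d}\le3\delta,\qquad r^{S_d}\ge\frac15. \tag{5.1}$$
Since $\kappa(R)=\delta^{-4}$, this gives $r^{S_d}/r_t^{S_d}\ge\kappa(R)^{1/4}/15$. It also shows that $r_t^{S_d}$ is not comparable with either of the radii in (2.3).

The first bound follows from (2.3) with $\omega=\beta$ and the vector $(1,0,\delta^2)^T$. Next, the curve
$$y(t)=(e^{i\beta t},\ \delta,\ \delta^2e^{i\beta t})^T$$
is lossless, with
$$u=-i(\delta^2e^{i\beta t},\ \delta^2e^{i\beta t},\ \delta)^T,\qquad f(y)=\frac{2\delta^4+\delta^8}{\delta^3+2\delta^4}\le2\delta .$$
Its cost is less than $3\delta$. The constant second component raises the denominator of $f$ from order $\delta^4$ to order $\delta^3$, and it is cheap to sustain at its own frequency.

To bound $r^{S_d}$, suppose that a unit vector $v$ satisfies $f(v)\le1/5$ and $\|T_\omega v\|\le1/5$. Put $s=(\sum_{j\ge3}|v_j|^2)^{1/2}$, so that $s\le\|Rv\|\le1/5$. The first three rows of $T_\omega v$ give
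$$|\beta-\omega||v_1|\le\tfrac25,\qquad |\omega||v_2|\le\tfrac25,\qquad |v_1+v_2|\le|\omega|s+\tfrac15 .$$

- If $\omega\le\beta/2$, then $|v_1|\le\frac45\delta^2\le0.05$. Hence $|v_2|\ge0.97$ and $|\omega|\le\frac12$, which contradicts the third inequality.
- If $\omega>\beta/2$, then $|v_2|\le\frac45\delta^2$. Hence $|v_1|\ge0.97$ and $\omega\le\beta+\frac12$. The third inequality gives $s\ge\frac23\delta^2$. Thus $v^*Rv\le\delta^4+\delta^5+s^2<4s^2$ and $f(v)>\frac14$, again a contradiction.

Therefore $r^{S_d}\ge1/5$. The remaining bound in (5.1) follows from (3.4).

The destabilizing perturbation can also be made autonomous. Along the curve above, Lemma 2.2 gives a smooth function $\Delta(e^{i\beta t})$. The map $x\mapsto\min\{1,|x_1|\}\,\Delta(x_1/|x_1|)$, extended by zero where $x_1=0$, is Lipschitz and takes values in $\mathcal B_{3\delta}$. The resulting nonlinear DH system has $y(t)$ as a periodic orbit.

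**Example 5.2 (the decay rate for $S_i$).** Let $\lambda\ge2r>0$, $Q=I$, and
$$J=\begin{bmatrix}0&r\\-r&0\end{bmatrix},\qquad R=\operatorname{diag}(0,\lambda).$$
For a unit vector $v$,
$$\|Rv\|^2+\min_\omega\|T_\omega v\|^2=\lambda^2|v_2|^2+r^2-|v^*Jv|^2\ge r^2,$$
with equality at $e_1$. Hence $r^{S_i}=r$. Under the constant perturbation $\Delta=(-\rho J/r,0)$, the slowest decay rate is
$$\tfrac12\Big(\lambda-\sqrt{\lambda^2-4(r-\rho)^2}\Big).$$
Its ratio to the rate $(r-\rho)^2/(\lambda+\rho)$ of Theorem 3.5 tends to $1$ as $\lambda\to\infty$. That rate therefore cannot be improved by any constant factor, for any fixed value of $\rho/r$.

**Example 5.3 (the factor $\sqrt2$ for $S$).** For $\Re s>0$, let
$$g(s)=\sqrt{s^2+1}-s=\frac1\pi\int_0^\pi\frac{\sin^2\varphi}{s-i\cos\varphi}\,d\varphi .$$
Then $|g(s)|<1$, and $g(s)\to-i$ as $s\to i$.

Let $\Gamma_m$ be the real skew-symmetric tridiagonal matrix of size $m$ with superdiagonal entries $1/2$. By its spectral decomposition, $\frac12e_1^T(sI-\Gamma_m)^{-1}e_1$ is the Riemann sum of this integral at the nodes $j\pi/(m+1)$. It converges to $g$ uniformly on each line $\Re s=\eta>0$.

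With $D=\operatorname{diag}(1,M,\dots,M)$, put
$$E_0=2D^2,\qquad J_0=2D\Gamma_mD,\qquad R_0=2\eta D^2,$$
so that
$$G_\omega:=(i\omega E_0-J_0+R_0)^{-1}=\tfrac12D^{-1}\big((\eta+i\omega)I-\Gamma_m\big)^{-1}D^{-1}.$$
Given $0<\delta<1/5$, choose first $\eta$ small, then $m$ large, and then $M$ large, such that
$$\sup_\omega\|G_\omega-g(\eta+i\omega)e_1e_1^T\|\le\delta,\qquad \|G_1e_1+ie_1\|\le\delta .$$
Consider two uncoupled copies of this system. Let $\Pi$ be the orthogonal projection onto their two first coordinates.

Suppose that a constant $\Delta\in S$ with $|||\Delta|||\le1$ produces an eigenvalue $i\omega$ with unit eigenvector $y$. Put $w=(\Delta_J-\Delta_R)y$ and $g=g(\eta+i\omega)$. Then $\|w\|\le\sqrt2$, and $y=g\Pi w+e$ with $\|e\|\le\sqrt2\delta$. By Lemma 2.2(d),
$$|||\Delta|||\ge|w^*y|\ge|\bar g\,w^*y|\ge\|g\Pi w\|^2-2\delta\ge1-5\delta .$$
Hence $r^S\ge1-5\delta$.

On the other hand, let $p=G_1e_1$. Since the coefficients are real, the curve $y(t)=(e^{it}p,\ e^{-it}\bar p)$ solves $E\dot y=(J-R)y+w$ with $w(t)=(e^{it}e_1,\ e^{-it}e_1)$. We have $|y^*w|=2|\Re p_1|\le2\delta$ and $\|p\|\ge1-\delta$. Applying Lemma 2.2(d) at each time gives
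$$(r_t^S)^2\le\tfrac12\big((1-\delta)^{-2}+\delta^2(1-\delta)^{-4}\big).$$
Thus $r_t^S/r^S\to1/\sqrt2$ as $\delta\to0$, which completes the proof of Theorem 3.7.

## 6 Conclusions

Of the three structured radii in [4], only $r^{S_i}$ is always a valid margin for time-varying and nonlinear perturbations. It also controls the decay rate, with constants independent of the dimension. The radius $r^S$ becomes a valid margin after division by $\sqrt2$, and no smaller factor suffices in general. The radius $r^{S_d}$ can overestimate the margin by a factor of order $\kappa(R)^{1/4}$. The quantity $\hat r$ is a safe replacement for every $Q$, and it is accurate within a factor $5$ for $Q=I$.

We do not claim that the constants $5$ and $\sqrt{7/8}$ are optimal. The exact computation of $r_t^S$, and of $r_t^{S_d}$ for $Q=I$, remains open.
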